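# Bayesian Dissuasion When the Offender Chooses Where to Offend

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite-horizon persuasion game in which an informed sender wants a receiver to refrain from several harmful actions, each an arm of a bandit. With one action and two periods, D'Antoni, Lehrer, Solan and Tabbach (2024) show that a sender who cannot observe the receiver should speak only at the outset. With several actions this conclusion can be reversed. In every finite environment, such a sender has an optimal strategy that is an *embargo*: silence until a random, state-dependent date, followed by full disclosure. In symmetric environments with a uniform prior, the length of the silence can be fixed in advance, up to rounding. It equals the longest horizon over which exploration does not pay. In a model of patrols where some site is always open and the sender also chooses the lottery over deployments, such a deadline comes within a constant number of acts of what perfect monitoring achieves. The constant depends on neither the horizon nor the penalty. In the same model, the deterrence obtainable by speaking only at the outset vanishes as the horizon grows.

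**Keywords:** Dynamic persuasion, multi-armed bandit, timing of disclosure, monitoring, law enforcement.

**JEL classification:** C73; D82; D83; K42

## 1. Introduction

D'Antoni, Lehrer, Solan and Tabbach (2024), henceforth DLST, introduced a persuasion game in which the receiver learns by doing the very thing that the sender wants to prevent. In their leading example, an offender does not know *how much* enforcement there is and can find out by offending. They show that an agency that cannot observe him gains nothing from promising to inform him later. Later disclosure is useful only as a reward for observed good behavior.

Often, however, an agency's secret is *where* it enforces: which road is patrolled, or which deduction is audited. An offender who is caught can then try something else. This paper asks how that possibility changes the optimal timing of disclosure and the value of watching the offender.

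Consider two periods and two roads, one of which is patrolled, each with probability one half. An offense yields $1$ on the open road and $-2$ on the patrolled one. Left alone, the offender tries a road at an expected loss of $1/2$, learns the location of the patrol, and then earns $1$. He offends twice, and no initial message reduces this number.

Suppose instead that the agency commits to publish the location before period 2, whatever he does. The first offense now teaches him nothing useful, so he waits. It is even enough to publish with probability $1/2$. The expected number of offenses then falls from $2$ to $1/2$, and an agency that saw his every move could do no better.

We study this effect for arbitrary finite sets of states and actions and any finite horizon.

**The embargo strategy.** Without monitoring, the sender can always restrict herself to staying silent for a random number of periods and then announcing the state. Her problem is a linear program, and the receiver never explores (Theorem 1).

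**Timing.** Disclosure at the outset remains optimal when, in each state where acting can pay, all actions pay the same. Provided some state makes all actions unprofitable, no weaker condition on payoffs guarantees this (Proposition 1). In symmetric environments with a uniform prior, a preannounced deadline is optimal among all unconditional strategies (Theorem 2). A deadline is also asymptotically optimal when there are many independent sites (Proposition 2).

**Efficiency.** Suppose the agency chooses a lottery over a family of deployments, possibly asymmetric, each of which leaves some site open. Perfect monitoring then improves on a deadline by a bounded number of acts, uniformly in the horizon and the penalty. Over long horizons, the deterrence achieved by the deadline grows linearly with the penalty (Theorem 3).

**Our Contribution.** The main results are Theorems 1–3. They identify a role for delayed disclosure that does not involve rewards: it limits the time during which the receiver can profit from what he discovers. The difficulty in Theorem 1 is that the receiver can experiment in secret while continuing to hear the sender. We handle it by considering deviations that run a second experiment during the periods in which he is supposed to be idle.

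**Related Literature.** The framework is that of Kamenica and Gentzkow (2011), and the closest paper is DLST. Proposition 1(a) and Proposition 4 below extend their unconditional result and their reward argument.

The form of an embargo is known from work on attention. Koh and Sanguanmoo (2022) prove that any feasible distribution of a decision maker's stopping time can be induced by full revelation at a random date, and they obtain a fixed date when the designer's value for attention is concave. Saeedi, Shen and Shourideh (2024) obtain abrupt disclosure when the agent is the more patient party. In these models, acting ends the relationship and the agent has no experiments of his own. Our receiver can act, learn privately, pause, and keep receiving messages. Both players are undiscounted, and the curvature that favors a fixed date comes from his learning.

Information serves as a reward in Ely and Szydlowski (2020) and Zhao, Mezzetti, Renou and Tomala (2024). Matysková and Montes (2023) show, in a static model, that the sender can restrict attention to signals after which the receiver acquires no costly information. Lazear (2006) and Hernández and Neeman (2022) study static disclosure about the location of enforcement.

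The receiver's problem with two roads, without the option to refrain, goes back to Feldman (1962). Lemma 2 is a version of the known fact that regret is bounded when the possible means are known (Lai and Robbins, 1984; Bubeck, Perchet and Rigollet, 2013).

**The structure of the paper.** Sections 2 and 3 present the model and the application. Section 4 treats the benchmark without messages. Sections 5 and 6 study unconditional and action-based provision, and Section 7 summarizes. The proofs are in the appendix.

## 2. The Model

A sender (she) and a receiver (he) interact for $T$ periods. A state $\theta$ is drawn from a finite set $\Theta$ according to a prior $p$, and only the sender observes it.

In each period the sender may send a message. The receiver then either *refrains* or *acts* by choosing $a$ from a finite set $A$. Refraining yields no payoff and no signal. Action $a$ yields expected payoff $u(\theta,a)$ and a fresh signal, drawn from a finite set according to $P(\cdot\mid\theta,a)$. Whatever he observes about his payoff is part of the signal. We call $(\Theta,A,u,P)$ the *environment*. DLST study the case of two states, one action and $T=2$.

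The sender commits to a strategy with finite message sets. The receiver maximizes his expected total payoff and breaks ties in her favor. Every act costs her $1$, so she maximizes *deterrence*, the expected number of periods in which he refrains. We compare three classes of strategies.

- *Frontloaded:* a single message is sent, at the start of period 1.
- *Unconditional:* messages may be sent in every period, but depend only on the state and on earlier messages.
- *Action-based:* messages may also depend on the receiver's past actions and signals.

The suprema of deterrence over these classes are denoted $D^F(p)\le D^U(p)\le D^A(p)$. The third class includes the signal-based strategies of DLST.

## 3. Application: Patrols

In the *patrol model* the actions are $k$ sites, and the state, or *deployment*, is the set of patrolled sites. The other sites are *open*. Each site is an arm of the kind studied by DLST:

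| Site $a$ is | Expected payoff | Probability of signal $+$ | Probability of signal $-$ |
|---|---|---|---|
| open | $1$ | $\alpha_G^a$ | $1-\alpha_G^a$ |
| patrolled | $-c$ | $\alpha_L^a$ | $1-\alpha_L^a$ |

Here $c>0$ is the penalty, and $\Delta:=\min_a(\alpha^a_G-\alpha^a_L)/2>0$. The set $\Theta$ lists the feasible deployments. Sites are *identical* if the signal probabilities do not depend on $a$. In tax enforcement, the sites are evasion schemes and the deployment is the set of schemes that the audit algorithm screens for.

## 4. Benchmark: No Information Provision

A *plan* is a strategy of the receiver, possibly randomized, in the problem without messages. Let $g_t^\theta(\sigma)$ be the expected payoff of plan $\sigma$ in period $t$ and state $\theta$, and let $g_t(\sigma)=\sum_\theta p_\theta\, g_t^\theta(\sigma)$.

We allow fractional horizons by randomizing between adjacent integers. For $x\in[0,T]$, put $w_t(x)=\min\{1,(x-t+1)^+\}$ and
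$$V_p(x):=\max_\sigma\sum_{t=1}^T w_t(x)\,g_t(\sigma).$$
For an integer $n$, $V_p(n)$ is the value of the $n$-period bandit. The function $V_p$ is continuous and nonnegative. The *break-even horizon* is
$$\beta(p):=\max\{x\in[0,T]:V_p(x)=0\}.$$

One might expect an unpredictable horizon to discourage exploration. The following elementary lemma shows that it does not, as long as the horizon is independent of the state.

**Lemma 1.** *Let $X$ take values in $\{0,\dots,T\}$, with mean $x$. There is a plan $\sigma$ such that $\sum_t\mathbb P(X\ge t)\,g_t(\sigma)\ge V_p(x)$.*

## 5. Unconditional Information Provision

**Messaging strategy.** In an *embargo*, the sender privately draws $X\in\{0,\dots,T\}$ from a distribution that may depend on $\theta$. She is silent in periods $1,\dots,X$. If $X<T$, she announces $\theta$ at the start of period $X+1$.

The receiver *complies* if he refrains during the silence and plays optimally for the announced state afterwards. The *deadline $x$* is the embargo in which $X$ is independent of $\theta$, takes values in $\{\lfloor x\rfloor,\lceil x\rceil\}$, and has mean $x$.

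**Theorem 1 (Embargoes Are Optimal).** *In every environment and for every prior, $D^U(p)$ is the maximum of $\mathbb E[X]$ over embargoes that satisfy*
$$\mathbb E\Big[\sum_{t=1}^X g_t^\theta(\sigma)\Big]\le0\quad\text{for every plan }\sigma. \tag{1}$$
*A maximizing embargo, together with compliance, attains $D^U(p)$.*

We call an embargo *feasible* if it satisfies (1). It suffices to check pure plans, so the sender solves a finite linear program in the variables $s_t^\theta=\mathbb P(X\ge t\mid\theta)$.

The next result locates the boundary of the frontloading conclusion of DLST. Say that actions are *interchangeable* if, in every state where some action has a positive payoff, all actions have the same payoff.

**Proposition 1 (When Frontloading Suffices).** *Fix $\Theta$, $A$ and $u$.*

*a) If actions are interchangeable, then $D^F=D^U$ for all priors, horizons and signal distributions.*

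*b) If they are not, and some state gives every action a negative payoff, then $D^F<D^U$ for some prior, horizon and signal distributions.*

With interchangeable actions, exploration can change the receiver's payoff in a profitable state only by making him stop. His payoff in that state therefore falls over time. The sender would like to concentrate secrecy in late periods, but she cannot withdraw information, so a constant level of secrecy is best. When exploration steers him toward better actions, his payoff can rise over time, and early secrecy becomes the cheaper kind.

We now solve a class of problems of the second type. A *symmetry* is a pair of permutations $(\varphi,\psi)$ of $\Theta$ and $A$ such that $u(\varphi\theta,\psi a)=u(\theta,a)$ and $P(\cdot\mid\varphi\theta,\psi a)=P(\cdot\mid\theta,a)$ for all $\theta$ and $a$. The environment is *symmetric* if every state is mapped to every other by some symmetry. Examples include patrolling any $m$ of $k$ identical sites, and assigning $k$ units of different strengths to $k$ identical sites.

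**Theorem 2 (The Optimal Deadline).** *Let the environment be symmetric, and let $\bar p$ be the uniform prior. Then*
$$D^U(\bar p)=\beta(\bar p),$$
*and the deadline $\beta(\bar p)$ is optimal. Moreover, $D^U(p)\le\beta(\bar p)$ for every prior $p$.*

Thus the sender should disclose everything just when exploration would begin to pay. Hints, surprise dates and letting the receiver learn from failures cannot improve on this.

In the examples above, finding one site patrolled is good news about the others. The effect does not depend on such negative correlation.

**Proposition 2 (Independent Sites).** *Consider $k$ identical sites, each open with probability $q$, independently. Fix all parameters other than $k$. The break-even horizon $\beta$ is the same for all $k\ge T$, the deadline $\beta$ is feasible, and $D^U\to\beta$ as $k\to\infty$.*

Hence frontloading is optimal for one copy of the DLST arm, while a deadline is asymptotically optimal for many copies. In general, however, Theorem 1 cannot be reduced to a few dates of disclosure.

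**Proposition 3 (Gradual Disclosure).** *For every $T$ and $\varepsilon\in(0,1)$ there are an environment with four states and two actions, and a prior, with the following properties. We have $D^U\ge(1-\varepsilon)T$, but any unconditional strategy whose messages are confined to $j$ fixed dates has deterrence at most $3(j+1)$.*

## 6. Action-Based Information Provision

Throughout this section we assume that $\max_a u(\theta,a)=1$ in every state. In the patrol model this means that some site is always open. A fully informed receiver earns $1$ per period, so the *regret* of an uninformed one is
$$\rho_p(x):=x-V_p(x).$$

**Proposition 4 (Action-Based Information Provision).** *For every prior, $D^A(p)\le\rho_p(T)$. Equality holds if $V_p(1)=0$.*

By definition, $\beta(p)=\rho_p(\beta(p))$. In a symmetric environment with $V_{\bar p}(1)=0$, we therefore obtain
$$D^A(\bar p)-D^U(\bar p)=\rho_{\bar p}(T)-\rho_{\bar p}\big(\beta(\bar p)\big).$$
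Monitoring is worth exactly the growth in regret beyond the break-even horizon.

**Example.** Exactly one of $k\ge2$ sites is open, the prior is uniform, $\alpha_G=1$, $\alpha_L=0$ and $c\ge1$. If $T>(1+c)(k-1)/2$, then
$$D^F=0,\qquad D^U=D^A=\frac{(1+c)(k-1)}2.$$

With noisy signals, monitoring can have some value. Take instead $k=T=c=2$, $\alpha_G=0.9$ and $\alpha_L=0.1$. Then $V_{\bar p}(x)=(0.7(x-1)-0.5)^+$ on $[1,2]$, so $D^U=12/7$ and $D^A=9/5$.

Our last theorem shows that this value stays bounded, even without symmetry, when the agency chooses its patrol lottery. The lottery is publicly known, and the deployment is drawn once.

**Theorem 3 (The Value of Monitoring Is Bounded).** *Consider a patrol model in which every deployment leaves some site open and every site is patrolled in some deployment. Let $p^*$ maximize $\rho_p(T)$ over all priors on $\Theta$. There is a constant $C$, depending only on $k$ and $\Delta$, such that for all $c$ and $T$:*

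*a) For every prior $p$,*
$$D^A(p)\le\beta(p^*)+C.$$
*The deadline $\beta(p^*)$ is feasible at $p^*$, and $\beta(p^*)\ge\min\{T,(1+c)/k\}-C$.*

*b) If $T>C(1+c)$, then $D^F(p)\le C(1+c)/T$ for every prior $p$.*

Part (a) compares the best lottery with monitoring to the best lottery without it. It does not bound $D^A(p)-D^U(p)$ at an arbitrary fixed prior. We have not tried to optimize $C$.

## 7. Summary

**An overview.** The table collects the results on unconditional provision.

| Setting | Strategy | Guarantee |
|---|---|---|
| Any finite environment | Embargo | Optimal |
| Interchangeable actions | One initial message | Optimal |
| Symmetric, uniform prior | Deadline $\beta(\bar p)$ | Optimal |
| Independent identical sites | Deadline $\beta$ | Optimal as $k\to\infty$ |
| Patrols as in Theorem 3 | Lottery $p^*$, deadline $\beta(p^*)$ | Within $C$ of perfect monitoring |

**Policy implications: law enforcement.** The right timing depends on the kind of secret. An agency that conceals only the level of enforcement, and cannot observe offenders, loses nothing by speaking at once. An agency that conceals the location of an unavoidable gap may achieve almost nothing in that way. With high penalties and a suitable patrol lottery, a commitment to publish the deployment on a fixed date achieves nearly all that monitoring could.

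**Future directions.** We assumed a fixed deployment, no discounting, and equal harm from all actions. Deployments that can be changed at a cost are a natural next step, since redeployment also shortens the useful life of what an offender learns.

## Appendix: Proofs

We use three observations throughout.

1) Every best response is a mixture of pure best responses. An optimal plan continues optimally after every history of positive probability.

2) Call a pure plan *compressed* if it never acts after refraining. Since refraining produces no signal, any pure plan can be compressed by moving its idle periods to the end. In each state, this preserves the distribution of the number of acts and the expected total payoff. We write $\tau$ for the number of acts of a compressed plan.

3) Under the deadline $x$ we have $\mathbb P(X\ge t)=w_t(x)$. This deadline is therefore feasible if and only if $V_p(x)=0$. In particular, the deadline $\beta(p)$ is feasible.

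### Proof of Lemma 1

The case $x=0$ is trivial. Otherwise let $n=\lceil x\rceil$ and take a plan that attains $V_p(x)$. After period $n$, let it repeat the choice made in period $n$. Then $g_t=g_n$ for $t>n$.

For $t<n$ we have $g_t\le g_n$. Otherwise, repeating in period $n$ the choice made in period $t$ would improve the plan, because $w_n(x)>0$.

Put $s_t=\mathbb P(X\ge t)$. Since $\sum_t s_t=\sum_t w_t(x)=x$,
$$\sum_t\big(s_t-w_t(x)\big)g_t=\sum_t\big(s_t-w_t(x)\big)(g_t-g_n)=\sum_{t<n}(s_t-1)(g_t-g_n)\ge0.\qquad\blacksquare$$

### Proof of Theorem 1

**Step 1: A feasible embargo deters at least $\mathbb E[X]$.** Fix a strategy of the receiver. Its behavior while the sender is silent defines a plan $\sigma$. Given $\theta$, the draw of $X$ is independent of the signals, so his expected payoff in periods $1,\dots,X$ is the left side of (1). This is nonpositive. In each later period he earns at most $\max\{0,\max_a u(\theta,a)\}$. Compliance attains both bounds, so it is a best response. It refrains in at least $X$ periods.

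**Step 2: No unconditional strategy does better.** Fix an unconditional strategy and a best response $\eta$. Let $X$ be the total number of periods in which $\eta$ refrains, consecutive or not. Deterrence equals $\mathbb E[X]$. We show that the joint distribution of $(\theta,X)$ satisfies (1).

Given a plan $\sigma$, consider the following deviation.

- When $\eta$ prescribes an act, take it and report the signal to $\eta$ only.
- On the $j$-th occasion on which $\eta$ prescribes refraining, carry out the $j$-th period of $\sigma$. Report any signal to $\sigma$ only, and continue $\eta$ as if he had refrained.

Conditional on $\theta$, the whole sequence of messages can be drawn in advance, because the sender's strategy is unconditional. The signals of $\eta$ and of $\sigma$ can be drawn from two independent arrays. The history of $\eta$ then has its original distribution and, given $\theta$, is independent of the history of $\sigma$.

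Exactly the first $X$ periods of $\sigma$ are carried out. The deviation therefore changes the receiver's payoff by
$$\sum_\theta p_\theta\sum_j\mathbb P(X\ge j\mid\theta)\,g_j^\theta(\sigma).$$
As $\eta$ is a best response, this is nonpositive. So the embargo with the same distribution of $(\theta,X)$ is feasible. Finally, the maximum exists because the set of feasible embargoes is nonempty and compact. $\blacksquare$

### Proof of Proposition 1

**Proof of Part (a).** Call $\theta$ *profitable* if some action has a positive payoff there, and let $u_\theta>0$ be the common payoff. Take a maximizing embargo. We may assume that $X=T$ in all other states, since raising $X$ there preserves (1).

Let $\bar s^\theta=\frac1T\sum_t s_t^\theta$. Define $X'\in\{0,T\}$ by $\mathbb P(X'=T\mid\theta)=\bar s^\theta$. This embargo is frontloaded, and $\mathbb E[X']=\mathbb E[X]$. It remains to show that it is feasible.

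For $X'$, the left side of (1) is $\sum_\theta p_\theta\bar s^\theta\sum_t g_t^\theta(\sigma)$. It depends only on total payoffs, so we may take $\sigma$ compressed. In a profitable state, both $g_t^\theta(\sigma)=u_\theta\,\mathbb P(\tau\ge t\mid\theta)$ and $s_t^\theta$ are nonincreasing in $t$. Chebyshev's sum inequality gives
$$\bar s^\theta\sum_t g_t^\theta(\sigma)\le\sum_t s_t^\theta g_t^\theta(\sigma).$$
In the other states the two sides are equal. Hence feasibility of $X$ implies feasibility of $X'$.

**Proof of Part (b).** Choose a state $\theta$ and actions $a,b$ such that $u_a:=u(\theta,a)$ is maximal and positive, and $u_b:=u(\theta,b)<u_a$. Let $L$ be a state with $\ell_{a'}:=-u(L,a')>0$ for all $a'$. Let action $b$ reveal the state, and let every other action give a constant signal. Put
$$y_j=\frac{\ell_b}{u_b+(j-1)u_a}.$$
Fix $n$ so large that $0<y_nu_a\le\min_{a'}\ell_{a'}$, and let $T=n+1$. Since $jy_j=\ell_b/\big(u_a-(u_a-u_b)/j\big)$, we have $Ty_T<ny_n$. Let the prior be supported on $\{\theta,L\}$, with $p_\theta=y_np_L$.

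The embargo with $X=n$ in state $\theta$ and $X=T$ in state $L$ is feasible. To see this, fix a pure plan. Each act $a'$ before the first use of $b$ contributes at most $p_L(y_nu_a-\ell_{a'})\le0$ to (1). If $b$ is first used in period $t\le n$, the periods from $t$ on contribute at most
$$p_L\big[y_n\big(u_b+(n-t)u_a\big)-\ell_b\big]\le0.$$
A first use in period $T$ contributes $-p_L\ell_b$. Thus $D^U\ge p_L(T+ny_n)$.

Now let $\mu$ be a posterior induced by a frontloaded strategy.

Suppose $V_\mu(T)>0$, and take an optimal compressed plan. If it uses $b$, it acts until then, and in state $\theta$ it acts ever after. If it does not, it learns nothing and has an action with positive expected payoff, so it acts in every period. In either case the receiver never refrains in state $\theta$.

Suppose $V_\mu(T)=0$. The plan that uses $b$ and then, in state $\theta$, repeats $a$ is not profitable, so $\mu_\theta\le y_T\mu_L$. The probability that the state is $\theta$ and such a posterior arises is thus at most $y_Tp_L$.

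It follows that $D^F\le p_L(T+Ty_T)<D^U$. $\blacksquare$

### Proof of Theorem 2

Take any prior $p$ and an embargo that is feasible at $p$, and let $x=\mathbb E[X]$. Apply Lemma 1, at the uniform prior, to the marginal distribution of $X$. Let $\sigma$ be the resulting plan, and $\bar g_t$ its expected payoff in period $t$ under $\bar p$.

For a symmetry $(\varphi,\psi)$, consider the plan that plays $\psi^{-1}a$ whenever $\sigma$ prescribes $a$, and treats the signal as coming from $a$. Its payoff in state $\theta$ and period $t$ is $g_t^{\varphi\theta}(\sigma)$.

Let $\bar\sigma$ draw the symmetry uniformly at random. The symmetries form a group that acts transitively on $\Theta$, so $\varphi\theta$ is uniformly distributed. Hence $g_t^\theta(\bar\sigma)=\bar g_t$ for every $\theta$. By (1),
$$0\ge\sum_t\mathbb P(X\ge t)\,\bar g_t\ge V_{\bar p}(x).$$
Thus $x\le\beta(\bar p)$. The result follows from Theorem 1 and Observation 3. $\blacksquare$

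### Proof of Proposition 2

A plan visits at most $T$ sites, and unvisited sites are independent and identically distributed. So $V$ and $\beta$ are the same for all $k\ge T$. By Observation 3, $D^U\ge\beta$.

Take a maximizing embargo. Choose $m=\lfloor k/T\rfloor$ disjoint blocks of $T$ sites, and let $\theta_1,\dots,\theta_m$ be the deployments on these blocks. They are independent, so their mutual informations with $X$ satisfy
$$\sum_i I(\theta_i;X)\le I(\theta;X)\le\log(T+1).$$
By Pinsker's inequality, for some $i$ the distribution of $(\theta_i,X)$ is within total variation distance $\sqrt{\log(T+1)/(2m)}$ of the product of its marginals.

Run the plan of Lemma 1 on block $i$. The sum in (1) is then a function of $(\theta_i,X)$ with values in $[-cT,T]$. Its mean is at most $0$ under the true distribution and at least $V(D^U)$ under the product distribution. Therefore
$$V(D^U)\le(1+c)\,T\sqrt{\frac{\log(T+1)}{2m}}\longrightarrow0.$$
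Since $V$ is continuous and positive on $(\beta,T]$, we get $D^U\to\beta$. $\blacksquare$

### Proof of Proposition 3

One of two actions is *right*, each with probability $1/2$. Independently, the stakes are *high* with probability $\varepsilon$. The right and wrong actions pay $1$ and $-1$ under low stakes. They pay $H$ and $-5H$ under high stakes, where $H=2^TT/\varepsilon$. Every act reveals the state.

Let $X=T$ in both low-stakes states, and let $s_t^\theta=2^{1-t}$ in both high-stakes states. For a pure plan that first acts in period $t$, the left side of (1) is at most
$$T+\varepsilon H\Big(-2\cdot2^{1-t}+\sum_{i>t}2^{1-i}\Big)\le T-\varepsilon H2^{1-t}<0.$$
Hence $D^U\ge(1-\varepsilon)T$.

Now take an unconditional strategy with no message in periods $t+1,t+2,t+3$, where $t+3\le T$. Suppose a pure best response refrains in period $t$ after a history of positive probability. The receiver cannot have acted before, since he would then know a profitable action. There are two cases.

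- He first acts in one of the next three periods. Taking that same action in period $t$, and the right action ever after, is strictly better.
- He refrains in all four periods. He could instead choose an action at random in period $t$ and the right action ever after. Over these four periods this earns $3$ under low stakes and $H$ under high stakes, and it earns the maximal payoff afterwards.

Both cases contradict optimality. So he refrains only in the three periods before each message date and in the last three periods. $\blacksquare$

### Proof of Proposition 4

The receiver can secure $V_p(T)$ by ignoring all messages, and an act has expected payoff at most $1$. His expected number of acts is therefore at least $V_p(T)$. This gives $D^A(p)\le d:=\rho_p(T)$.

Suppose $V_p(1)=0$. Let the sender use the deadline $d$, but cancel the announcement if the receiver acts before it. Compliance yields $T-d=V_p(T)$.

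A receiver who first acts in a period $t\le\lfloor d\rfloor$ never hears anything, and earns at most $V_p(T)$. If $d$ is not an integer and he has refrained until a silent period $t=\lceil d\rceil$, his belief is still $p$. Acting then yields at most $V_p(1)+T-t=T-t$, which compliance also yields. So compliance is a best response, and deterrence equals $d$. $\blacksquare$

### Proof of the Example

Let $B_j=(1+c)(j-1)/2$, and let $V_j$ be the value when the open site is uniformly distributed among $j$ sites. We claim that $V_j(x)=(x-B_j)^+$.

This is clear for $j=1$. For $j\ge2$ and $x<1$, both sides vanish because $c\ge1$. For $x\ge1$, induction on $j$ shows that trying a site yields
$$\frac xj+\frac{j-1}j\Big(-c+(x-1-B_{j-1})^+\Big)=\max\Big\{\frac{x-(j-1)c}j,\;x-B_j\Big\}.$$
The first term is at most $(x-B_j)^+$, because $(j-1)c\ge B_j$. Refraining yields $V_j(x-1)$, so induction on $\lfloor x\rfloor$ proves the claim. Theorem 2 and Proposition 4 now give $D^U=D^A=B_k$.

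The value is convex and symmetric in the belief. Hence it is positive at every belief supported on $j$ sites whenever more than $B_j$ periods remain. This condition holds after any initial message. It persists after a failure, because $B_{j-1}\le B_j-1$. After a success the receiver knows the open site. So an optimal compressed plan never stops, and $D^F=0$. $\blacksquare$

### Proof of Theorem 3

Write $\gamma=1+c$, and call an act at a patrolled site a *mistake*. The regret in a period is $1$ if the receiver refrains, $\gamma$ if he makes a mistake, and $0$ otherwise. In particular, $\rho_\mu(n)$ is nondecreasing in the integer $n$. For a belief $\mu$ on $\Theta$, let
$$z(\mu):=\min_a\mu(\text{site }a\text{ is patrolled}).$$

**Lemma 2.** *There is $K\ge1$, depending only on $k$ and $\Delta$, such that $\rho_\mu(n)\le\gamma K\sqrt{z(\mu)}$ for every belief $\mu$ and integer $n$.*

*Proof.* A *test* of site $a$ at level $\lambda\ge1$ acts at $a$ until $S_j\le-\lambda$. Here $S_j$ is the number of positive signals in the first $j$ acts of the test, minus $j(\alpha_G^a+\alpha_L^a)/2$. Put $K_1=\Delta^{-3}$.

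If $a$ is patrolled, the increments of $S$ have mean at most $-\Delta$ and are at least $-1$. By Wald's identity, the expected length of the test is at most $(\lambda+1)/\Delta\le K_1\lambda$.

If $a$ is open, Hoeffding's inequality bounds the probability that the test ever ends by
$$\sum_{j\ge1}e^{-2(\lambda+j\Delta)^2/j}\le\frac{e^{-4\lambda\Delta}}{2\Delta^2}\le\frac{K_1}\lambda.$$

Consider testing the sites cyclically at level $2K_1$. Some site is open, so each round is the last with probability at least $1/2$. In every state, the expected number of mistakes is therefore at most $K_2:=4kK_1^2$.

The lemma is trivial if $z:=z(\mu)=0$. Otherwise, test the minimizing site at level $\lambda=z^{-1/2}$, and use the cyclic procedure if this test ends. The plan never refrains, and its expected number of mistakes is at most
$$z(K_1\lambda+K_2)+\frac{K_1}\lambda K_2\le(K_1+K_2+K_1K_2)\sqrt z.\qquad\square$$

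The next lemma says that a receiver who optimally keeps acting soon becomes confident about some site. Its bounds do not depend on $c$.

**Lemma 3.** *Fix a belief, an integer horizon $n$, and an optimal compressed plan. Let $\mu_t$ be the posterior after $t$ periods, and $Z_t=z(\mu_t)$. Then, for every $h>0$,*
$$\mathbb E[\tau Z_\tau]\le K\qquad\text{and}\qquad\mathbb E\big[\sqrt{Z_\tau}\,;\,\tau>h\big]\le\frac{2K}h.$$

*Proof.* The process $Z$ is a minimum of martingales, hence a supermartingale, and $Z_\tau=Z_n$. The event $\{\tau>t\}$ is determined by the first $t$ periods. Put
$$e_t=\mathbb E[Z_t\,;\,\tau>t],\qquad Q_t=\sum_{i\ge t}e_i,$$
with $e_t=0$ for $t\ge n$. By the supermartingale property, $e_t$ is nonincreasing and $\mathbb E[Z_\tau;\tau>t]\le e_t$.

An act in period $i+1$ has conditional expected regret at least $\gamma Z_i$. On the other hand, the continuation after $t$ periods is optimal, so by Lemma 2 its conditional regret is at most $\gamma K\sqrt{Z_t}$. Taking expectations on $\{\tau>t\}$ and using the Cauchy–Schwarz inequality,
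$$Q_t\le K\sqrt{e_t}. \tag{A.1}$$
In particular, $\mathbb E[\tau Z_\tau]=\sum_{t\ge0}\mathbb E[Z_\tau;\tau>t]\le Q_0\le K$.

Whenever $Q_{t+1}>0$, (A.1) gives
$$\frac1{Q_{t+1}}-\frac1{Q_t}=\frac{e_t}{Q_tQ_{t+1}}\ge\frac1{K^2}.$$
Since $Q_0\le K^2$, it follows that $Q_t\le K^2/(t+1)$ for all $t$.

With $j=\lfloor t/2\rfloor$, monotonicity gives $(t-j+1)e_t\le Q_j\le K^2/(j+1)$. Hence $e_t\le4K^2/(t+1)^2$. Finally,
$$\mathbb E\big[\sqrt{Z_\tau};\tau>h\big]\le\sqrt{e_{\lfloor h\rfloor}}\le\frac{2K}h.\qquad\square$$

We prove the theorem with $C=1+16k^4K^7$.

**Proof of Part (a).** Let $\bar\rho=\rho_{p^*}(T)$ and $\beta=\beta(p^*)$. By Proposition 4, $D^A(p)\le\bar\rho$ for every $p$. In view of Observation 3, it suffices to show that
$$\min\{T,\gamma/k\}\le\bar\rho\le\beta+C.$$

**Step 1: The lower bound.** For each site, choose a deployment that patrols it, and mix these $k$ choices uniformly. Under this prior, a first act is a mistake with probability at least $1/k$. Never acting has regret $T$. This proves the first inequality.

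**Step 2: The first profitable horizon.** If $\beta=T$, the second inequality is immediate. Otherwise $V_{p^*}(T)>0$, so $\bar\rho<T$, and Step 1 gives $\bar\rho\ge\gamma/k$.

Let $n=\lfloor\beta\rfloor+1\le T$, so that $V_{p^*}(n)>0$. We may assume $n<\bar\rho$, as otherwise we are done. Take an optimal compressed plan for the prior $p^*$ and horizon $n$, and put
$$\varepsilon=(kK)^{-2},\qquad h=\gamma\varepsilon/2.$$
Note that $h\le\bar\rho/2$. Lemma 2 gives $\gamma/k\le\bar\rho\le\gamma K\sqrt{Z_0}$. Hence $Z_0\ge\varepsilon$ and $\tau\le n<\gamma K$.

The payoff of the plan is $\mathbb E[\tau]$ minus $\gamma$ times its expected number of mistakes. This payoff is positive, so the plan acts in period 1, and
$$\gamma\varepsilon\le\gamma Z_0<\mathbb E[\tau]\le h+\gamma K\,\mathbb P(\tau>h).$$
Therefore
$$\mathbb P(\tau>h)\ge\frac\varepsilon{2K}. \tag{A.2}$$

**Step 3: Extending the plan.** Follow this plan for $\tau$ periods, and then play optimally for the remaining $T-\tau$ periods. Since its payoff is positive, the expected regret in the first phase is less than $\mathbb E[\tau]$. The conditional regret in the second phase is $r:=\rho_{\mu_\tau}(T-\tau)$. No plan has expected regret below $\bar\rho$, so
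$$0<\mathbb E[\tau+r-\bar\rho]. \tag{A.3}$$
We have two bounds on $r$. Lemma 2 gives $r\le\gamma K\sqrt{Z_\tau}$. The maximality of $p^*$ gives $r\le\rho_{\mu_\tau}(T)\le\bar\rho$.

**Step 4: Early and late stopping.** Consider first the event $\{\tau\le h\}$.

- If $Z_\tau\le\varepsilon/4$, then $r\le\gamma/(2k)\le\bar\rho/2$, and so $\tau+r-\bar\rho\le0$.
- If $Z_\tau>\varepsilon/4$, then $\tau+r-\bar\rho\le\tau\le4\tau Z_\tau/\varepsilon$.

By Lemma 3, this event contributes at most $4K/\varepsilon$ to the expectation in (A.3).

Again by Lemma 3, the event $\{\tau>h\}$ contributes at most
$$(n-\bar\rho)\,\mathbb P(\tau>h)+\gamma K\cdot\frac{2K}h=(n-\bar\rho)\,\mathbb P(\tau>h)+\frac{4K^2}\varepsilon.$$
Combining these bounds with (A.2) and (A.3), we get $(\bar\rho-n)\,\varepsilon/(2K)<8K^2/\varepsilon$. Thus
$$\bar\rho<n+16k^4K^7\le\beta+C.$$

**Proof of Part (b).** After the initial message, the receiver faces a $T$-period bandit at some posterior. By Observations 1 and 2, it suffices to consider an optimal compressed plan.

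When the plan stops, refraining in all remaining periods is optimal. By Lemma 2,
$$T-\tau=\rho_{\mu_\tau}(T-\tau)\le\gamma K\sqrt{Z_\tau}.$$
Since $T>C\gamma\ge2K\gamma$, this implies $\tau>T/2$ almost surely. Lemma 3 with $h=T/2$ now gives
$$\mathbb E[T-\tau]\le\frac{4K^2\gamma}T\le\frac{C(1+c)}T.$$
The bound holds at every posterior, and hence for every frontloaded strategy. $\blacksquare$
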